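# A Nonlinear, Finite-Sample Theory of Bias Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained on pooled data can have very different errors on the groups in that data. Subramonian et al. (2025) computed these errors for ridge regression on linear random projections, with two Gaussian groups whose covariances commute. We extend their theorem to random features with any Lipschitz activation, several non-Gaussian groups, non-commuting covariances and nonlinear labels. The formula has the optimal error $O(n^{-1/2})$. For nonlinear activations it also holds without regularization, away from the interpolation threshold. The same formula at complex penalties gives each group's risk under gradient descent and multi-pass stochastic gradient descent, uniformly in time. As an application, we show that a saturating activation can amplify bias without bound, even when the groups are balanced and share a noiseless labeling rule.

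## 1 Introduction

The gap in test error between two populations can be larger for one shared model than for separately trained models (Bell & Sagun, 2023). To attribute this amplification to design choices, one needs the risk of each group as an explicit function of those choices.

Subramonian et al. (2025, Theorem 3.1) obtained such a function for ridge regression on a linear random projection. Their theorem treats two Gaussian groups with random linear labeling rules. It requires all covariance matrices to commute and gives no convergence rate. Training time enters their analysis only through the approximate calibration $\lambda=1/t$. They leave open the effects of nonlinear activations and of the learning rate. We determine both for networks with a random first layer.

### 1.1 Main Contributions

- **Nonlinear features.** Theorem 3.1 gives every group's test and training error in terms of population quantities, with optimal error $O(n^{-1/2})$. It needs neither commutativity, Gaussian data nor linear labels. The earlier theorem is a special case (Corollary 3.1).
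- **Training time and learning rate.** Theorem 3.2 gives deterministic group-wise learning curves for all batch sizes, with error $n^{-1/2+\varepsilon}$ uniformly over all iterations. It also locates the threshold at which mini-batch noise makes training diverge.
- **New behavior.** A nonlinear activation can create amplification that is absent from the linear model. It also removes that model's divergence when the input dimension equals the sample size (Section 4).

### 1.2 Related Work

**Regression on mixtures.** Dohmatob et al. (2024) and Moisescu-Pareja & Dohmatob (2026) study linear random projections of Gaussian groups, and the latter exhibit multiple descent. Song et al. (2024) analyze pooled interpolation without a random layer. Wu et al. (2026) prove non-asymptotic equivalents for pooled ridge regression with commuting covariances and a shared linear target. Their result covers infinite-dimensional power-law spectra, which ours does not.

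**Nonlinear random features.** Mei & Montanari (2022) treat one isotropic population, and Dabo & Bigot (2025) treat row-dependent diagonal covariances. Louart et al. (2018) and Latourelle-Vigeant & Paquette (2023) give equivalents in terms of kernel matrices of the realized data. Dandi et al. (2023) prove asymptotic universality for mixtures. To our knowledge, no earlier work gives population-level group risks with a rate in our setting.

**Training dynamics.** Bodin & Macris (2021) solve gradient flow for one isotropic population by double contour integrals. Paquette et al. (2022) describe multi-pass stochastic gradient descent (SGD) by a scalar Volterra equation. We use both ideas. The scalar equation assumes that the diagonal entries of the Gram resolvent are nearly equal, which generally fails for mixtures. Our contribution here is to evaluate all coefficients of the group-wise system from population quantities.

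**Techniques.** We use the leave-one-out and concentration methods of Louart et al. (2018), and kernel linearization in the style of El Karoui (2010). Encoding a product of resolvents in a triangular $2\times2$ argument is standard in operator-valued free probability. Hyperbolic contraction for such fixed-point equations goes back to Helton et al. (2007).

## 2 Preliminaries

### 2.1 Data Distributions

There are $q$ groups. Group $s$ contributes $n_s$ of the $n$ independent training samples. A sample $(x,y)\in\mathbb R^d\times\mathbb R$ from group $s$ has the law of $F_s(\xi)$, where $F_s$ is Lipschitz and $\xi$ is a standard Gaussian vector of any finite dimension. We require that $(x,y)$ and $(-x,-y)$ have the same law. One example is $x\sim\mathcal N(0,\Sigma_s)$, with $y$ an odd Lipschitz function of $x$ plus Gaussian noise.

Write $\mathbb E_s$ for expectation over a fresh sample from group $s$, and set
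$$\Sigma_s=\mathbb E_s\,xx^\top,\qquad \overline{\operatorname{tr}}=d^{-1}\operatorname{tr},\qquad a_s=\overline{\operatorname{tr}}\,\Sigma_s .$$
The training inputs and labels form $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$.

### 2.2 Models and Metrics

**Features.** Let $S\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1/d)$ entries, independent of the data. For an activation $\sigma$, let $c_k(r)$ be the coefficients of $t\mapsto\sigma(rt)$ in the orthonormal Hermite basis. We use the centered features
$$\Phi(x)=\sigma(S^\top x)-\mu(x)\mathbf 1_m,\qquad \mu(x)=c_0(\|x\|/\sqrt d).$$
For odd $\sigma$ we have $\mu=0$. Proposition E.1 shows that centering can also be dropped in ridge regression with activations such as ReLU.

Let $Z$ have rows $\Phi_i=\Phi(x_i)$, and put $H=Z^\top Z/n$ and $K=ZZ^\top/n$. The test and training errors of $\eta\in\mathbb R^m$ on group $s$ are
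$$R_s(\eta)=\mathbb E_s(y-\Phi(x)^\top\eta)^2,\qquad T_s(\eta)=\frac1{n_s}\sum_{i\in s}(y_i-\Phi_i^\top\eta)^2 .$$

**Learning.** The ridge estimator is $\widehat\eta_\lambda=(H+\lambda)^{-1}Z^\top Y/n$. Its limit $\widehat\eta_0$ is the minimum-norm least-squares solution. SGD starts from $\eta_0=0$ and iterates
$$\eta_{k+1}=\eta_k-h\Big[\frac1B\sum_{i\in\mathcal B_k}\Phi_i(\Phi_i^\top\eta_k-y_i)+\lambda\eta_k\Big],$$
where the $\mathcal B_k$ are independent uniform subsets of size $B$. Its noise level is
$$\theta=\frac{hn(n-B)}{B(n-1)}.$$
Gradient descent is the case $B=n$, where $\theta=0$.

**Definition 2.1** (Subramonian et al., 2025). For two groups, $ODD=|\mathbb ER_1-\mathbb ER_2|$ for the pooled model. $EDD$ is the same gap when each group has its own model. Bias is amplified when $ADD=ODD/EDD$ exceeds $1$.

## 3 Theoretical Analysis

**Assumptions.** Put $p_s=n_s/n$, $\phi=d/n$, $\psi=m/n$ and $\gamma=m/d$. Fix a constant $C_0\ge2$.

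**Assumption 3.1.** The maps $F_s$ and $\sigma$ are $C_0$-Lipschitz, $\phi,\psi\in[1/C_0,C_0]$, and $p_s,a_s\ge1/C_0$.

The next assumption is used only for vanishing penalties.

**Assumption 3.2.** We have $|\psi-1|\ge1/C_0$, and $\sum_{k\ge3}c_k(\sqrt{a_s})^2\ge1/C_0$ for every $s$.

The sum is positive for every non-affine Lipschitz $\sigma$, because such a function is not a polynomial.

Constants depend only on $C_0$ and on any indicated parameters. An event has *overwhelming probability* if it fails with probability at most $C_rn^{-r}$ for every $r$.

### 3.1 Main Result: Ridge Regression with Nonlinear Random Features

The activation enters through a slope and a residual variance for each group:
$$\beta_s=\frac{c_1(\sqrt{a_s})}{\sqrt{a_s}},\qquad \nu_s=\sum_{k\ge2}c_k(\sqrt{a_s})^2 .$$
Set $\widetilde\Sigma_s=\beta_s^2\Sigma_s$ and $v_s=\beta_s\mathbb E_s[xy]$.

**Definition 3.1.** For $z\in\mathbb C\setminus(-\infty,0]$, let $(g_1,\dots,g_q,\tau)$ solve
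$$\frac1{g_b}=z+\psi\tau\big(\nu_b+\overline{\operatorname{tr}}\,\widetilde\Sigma_bJ\big),\qquad \frac1\tau=1+\sum_bp_b\nu_bg_b+\overline{\operatorname{tr}}\,LJ,\tag{1}$$
where $L=\sum_bp_bg_b\widetilde\Sigma_b$ and $J=(I+\gamma\tau L)^{-1}$. We require $\operatorname{Re}(\sqrt z\,g_b)>0$ and $\operatorname{Re}(\tau/\sqrt z)>0$, with the principal square root. For $z>0$ this is the positive solution. Put
$$e_b=zg_b,\qquad \bar w=\gamma\tau J\sum_bp_bg_bv_b .$$

A prime denotes evaluation at a second point $z'$. For a test group $s$, let $(u_1,\dots,u_q,\rho)$ solve the linear system
$$\begin{aligned}
u_b&=\psi\tau\tau'g_bg_b'\big[\nu_b\rho+\overline{\operatorname{tr}}\,\widetilde\Sigma_bJ(\rho I+\gamma D)J'\big],\\
\rho&=\nu_s+\sum_bp_b\nu_bu_b+\overline{\operatorname{tr}}\Big[JDJ'+\frac\rho\gamma(I-J)(I-J')\Big],
\end{aligned}\tag{2}$$
where $D=\widetilde\Sigma_s+\sum_bp_bu_b\widetilde\Sigma_b$. With $\mathcal E_b=\mathbb E_b[(y-\beta_bx^\top\bar w)(y-\beta_bx^\top\bar w')]$, define
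$$\boxed{\ \mathsf R_s(z,z')=\mathcal E_s+\sum_bp_bu_b\,\mathcal E_b+\frac\rho\gamma\,\bar w^\top\bar w'\ }\tag{3}$$
and
$$\mathsf T_s=e_se_s'\mathsf R_s,\qquad \mathsf N_{sb}=p_bu_b,\qquad \mathsf M_{sb}=e_se_s'(\mathbf 1_{b=s}+p_bu_b).$$

The first term of (3) is the error of an effective linear predictor, which each group sees through its own slope. The second transfers the errors of all groups to group $s$. The third is a cost of finite width.

**Theorem 3.1.** *Under Assumption 3.1, the following hold.*

*(a) Systems (1) and (2) have unique solutions. The functions $\mathsf R,\mathsf T,\mathsf N,\mathsf M$ extend holomorphically to $(\mathbb C\setminus[-\kappa,0])^2$ for some $\kappa=\kappa(C_0)$.*

*(b) For every group $s$, every $\lambda\in[1/C_0,C_0]$ and every $p\ge1$,*
$$\|R_s(\widehat\eta_\lambda)-\mathsf R_s(\lambda,\lambda)\|_{L^p}+\|T_s(\widehat\eta_\lambda)-\mathsf T_s(\lambda,\lambda)\|_{L^p}\le C_p\,n^{-1/2}.$$

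*(c) Suppose Assumption 3.2 also holds. Then the four functions extend holomorphically near $(0,0)$, and $\mathsf R_s(\lambda,\lambda)\le C$ on $[0,C_0]$. The bound in (b) holds for all $\lambda\in[0,C_0]$ after restriction to one event of overwhelming probability.*

The rate in (b) cannot be improved (Appendix E). Taking $q=1$ and replacing $n$ by $n_s$ gives the risk of a separately trained model, and hence $EDD$.

**Corollary 3.1.** *Let $\sigma(t)=t$. In group $b$, let $x\sim\mathcal N(0,\Sigma_b)$ and $y=x^\top w_b+\mathcal N(0,\varsigma_b^2)$, with $\|\Sigma_b\|$, $\|w_b\|$ and $\varsigma_b$ bounded. Then Theorem 3.1(b) holds without a lower bound on $a_b$, and*
$$\mathsf R_s(\lambda,\lambda)-\varsigma_s^2=\|\bar w-w_s\|_{\Sigma_s}^2+\sum_bp_bu_b\big(\varsigma_b^2+\|\bar w-w_b\|_{\Sigma_b}^2\big)+\frac\rho\gamma\|\bar w\|^2 .$$
*For two groups with commuting covariances, averaging over the Gaussian weights of Subramonian et al. (2025) gives their Theorem 3.1.*

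### 3.2 Training Dynamics

For a polynomial $f$, write
$$\langle F\rangle_f=\frac1{(2\pi i)^2}\oint\!\!\oint f(-z)f(-z')F(z,z')\,dz\,dz',$$
where both contours encircle $[-\kappa,0]$ counterclockwise.

**Definition 3.2.** Let $\alpha(t)=1-h(t+\lambda)$ and $\pi_k(t)=1-ht\sum_{l<k}\alpha(t)^l$. Define $q\times q$ matrices $M(k)=\langle\mathsf M\rangle_{\alpha^k}$ and $N(k)=\langle\mathsf N\rangle_{\alpha^k}$. Define vectors in $\mathbb R^q$ by
$$\begin{aligned}
\mathsf t(k)&=\langle\mathsf T/(zz')\rangle_{\pi_k}+\theta h\sum_{l<k}M(k-1-l)\,\mathsf t(l),\\
\mathsf r(k)&=\langle\mathsf R/(zz')\rangle_{\pi_k}+\theta h\sum_{l<k}N(k-1-l)\,\mathsf t(l).
\end{aligned}\tag{4}$$

Call $\lambda\in[0,C_0]$ *admissible* if $\lambda\ge1/C_0$ or Assumption 3.2 holds. For admissible $\lambda$ and small $h$, the series $\bar M=h\sum_kM(k)$ and $\bar N=h\sum_kN(k)$ converge and have nonnegative entries (Appendix D). Let $\operatorname{sr}$ denote spectral radius, and let $\mathbb E_{\mathcal B}$ average over the batches only.

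**Theorem 3.2.** *Let Assumption 3.1 hold and fix $\varepsilon\in(0,1/2)$. There is $h_0=h_0(C_0)>0$ such that, with overwhelming probability, the following hold simultaneously for all $\lambda\in[0,C_0]$, all $h\in(0,h_0]$ and all $B$ with $\theta\le C_0$.*

*(a) If $\lambda$ is admissible and $\theta\operatorname{sr}(\bar M)\le1-1/C_0$, then for all $s$ and all $k\ge0$,*
$$|\mathbb E_{\mathcal B}R_s(\eta_k)-\mathsf r_s(k)|+|\mathbb E_{\mathcal B}T_s(\eta_k)-\mathsf t_s(k)|\le n^{-1/2+\varepsilon}.\tag{5}$$
*Moreover,*
$$\lim_{k\to\infty}\mathsf r(k)=\mathsf R(\lambda,\lambda)+\theta\bar N(I-\theta\bar M)^{-1}\mathsf T(\lambda,\lambda).\tag{6}$$

*(b) If $\lambda$ is admissible, $\theta\operatorname{sr}(\bar M)\ge1+1/C_0$, and each group has a nonzero training label, then $\sup_k\sum_s\mathbb E_{\mathcal B}T_s(\eta_k)=\infty$.*

*(c) Without either admissibility or stability, (5) holds for $k\le C_0/h$.*

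Taking $B=n$, $h\to0$ and $hk\to t$ gives the group risks of gradient flow at time $t$. This replaces the calibration $\lambda=1/t$.

## 4 Bias Amplification

**Effect of the activation.** Groups with different input scales can have different slopes $\beta_s$. A shared readout then cannot fit both.

**Corollary 4.1.** *Take two balanced groups with $x\sim\mathcal N(0,a_sI)$ and $y=x^\top w$, where $\|w\|=1$ and $\beta_1\beta_2\ne0$. Use ridge regression with fixed $\lambda>0$. Let $n\to\infty$, and then let $\psi\to0$ and $\gamma\to\infty$. Then*
$$EDD\to0,\qquad ODD\to\frac{a_1a_2(\beta_1-\beta_2)^2\,|a_1\beta_1^2-a_2\beta_2^2|}{(a_1\beta_1^2+a_2\beta_2^2)^2}.$$
*For $\sigma=\tanh$ and $a_1\ne a_2$, the second limit is positive, so $ADD\to\infty$. For the identity and for ReLU it is zero.*

**Effect of the number of features.** Subramonian et al. (2025) report strong amplification near $\phi=1$ when $\psi>1$. To see the divergence, add label noise of variance $\varsigma^2$ to the model above, and take $\sigma(t)=t$, $\lambda=0$ and $d+1<n<m$. The predictor is then ordinary least squares, so
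$$ODD=|a_1-a_2|\,\varsigma^2\,\mathbb E\operatorname{tr}(X^\top X)^{-1}\ge\frac{|a_1-a_2|\,\varsigma^2d}{\max(a_1,a_2)(n-d-1)}.$$
For $a_1\neq a_2$ this diverges as $\phi\uparrow1$. By Theorem 3.1(c), any non-affine Lipschitz activation keeps all limiting group risks bounded through $\phi=1$. This extends to mixtures the regularization of the linear peak described by d'Ascoli et al. (2020).

**Effect of SGD noise.** Expanding the inverse in (6) shows that, at fixed $h$, each group's stationary risk is nondecreasing in $\theta$. The matrix $\theta\bar N(I-\theta\bar M)^{-1}$ specifies how one group's training error becomes another group's test error.

## 5 Conclusion

Equations (1)–(3) describe the group risks of a nonlinear random-feature model, both at convergence and during training. The theory assumes proportional dimensions and symmetric data, so it excludes group-dependent input means. The dynamical results concern centered features and are averaged over batches. Training the first layer remains open.

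# Appendix

## A Technical Tools

### A.1 Notation and Concentration

Throughout, $z,z'$ lie in a bounded set, on which constants may depend. Put $\delta=\min(1,\operatorname{Re}\sqrt z,\operatorname{Re}\sqrt{z'})$. Write $U=O_*(t)$ if the operator norm of $U$ has $L^p$ norm at most $C_p\delta^{-N}t$ for every $p$, with $N$ independent of $p$. Write $U\approx U'$ if $U-U'=O_*(n^{-1/2})$. These bounds multiply by Hölder's inequality.

We use two standard facts about a function $f$ of a standard Gaussian vector (see Pisier, 1986). If $f$ is locally Lipschitz, then
$$\|f-\mathbb Ef\|_{L^p}\le C_p\|\nabla f\|_{L^p},\tag{7}$$
with constant $1$ for $p=2$. If $f$ is $\ell$-Lipschitz, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-ct^2/\ell^2}$.

Call a centered $\ell$-Lipschitz image $\zeta$ of a standard Gaussian vector an *$\ell$-vector*. By (7), its covariance $\Xi$ has norm at most $\ell^2$, and
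$$\|u^\top\zeta\|_{L^p}\le C_p\ell\|u\|,\qquad \|\zeta^\top U\zeta-\operatorname{tr}U\Xi\|_{L^p}\le C_p\ell^2\|U\|_F.\tag{8}$$
Consider a matrix with both dimensions $O(n)$ whose columns are independent $\ell$-vectors. Concentration and a net argument bound its norm by $C\ell(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$.

This applies to $(X,Y)^\top$. Given $X$, it also applies to $Z$, with $\ell=C_0\|X\|/\sqrt d$. Hence $X,Y,Z=O_*(\sqrt n)$, and $\|K\|\le\kappa$ with overwhelming probability for a constant $\kappa$.

All our random objects are functions of the Gaussian vectors generating the samples and of $\sqrt d\,S$. Call an operator *regular* if it is $O_*(1)$ and is locally Lipschitz in these variables, with local constant $O_*(n^{-1/2})$. Sums, products and $O_*(1)$ inverses of regular operators are regular. By (7), a regular scalar is $\approx$ its mean.

The matrices $X/\sqrt n$, $Y/\sqrt n$ and $S$ are regular. So is $Z/\sqrt n$, because
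$$\|dZ\|_F\le C_0\big((\|S\|+\sqrt\gamma)\|dX\|_F+\|X\|\|dS\|_F\big).$$

### A.2 Sums of Rank-One Matrices

Put $\operatorname{Re}A=(A+A^*)/2$. Matrices with $\operatorname{Re}A\succeq0$ are closed under sums, congruences, partial traces and inverses (when these exist). If $\operatorname{Re}A\succeq c>0$, then $\|A^{-1}\|\le1/c$ and $\operatorname{Re}A^{-1}\succeq c/\|A\|^2$.

We work with matrices whose entries are $2\times2$ blocks. An ordinary matrix or vector $U$ stands for $U\otimes I_2$, and a $2\times2$ matrix $Q$ stands for $I\otimes Q$. The sum of the diagonal blocks is denoted by $\operatorname{Tr}$.

**Lemma A.1.** *Let $\zeta_j$ be $O(n)$ independent $\ell$-vectors of dimension $O(n)$, with covariances $\Xi_j$. Let the block matrix $A$ and the $2\times2$ matrices $\Omega_j$ be deterministic, with real parts at least $c\delta^N$ and norms at most $C\delta^{-N}$. Set*
$$W=\Big(A+\frac1n\sum_j\zeta_j\zeta_j^\top\otimes\Omega_j^{-1}\Big)^{-1},\qquad Q_j=\Big(\Omega_j+\frac1n\mathbb E\operatorname{Tr}\Xi_jW\Big)^{-1},$$
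*and $\overline W=(A+n^{-1}\sum_j\Xi_j\otimes Q_j)^{-1}$. Let $W_j$ be $W$ with term $j$ omitted. Then*
$$\widehat Q_j:=(\Omega_j+\zeta_j^\top W_j\zeta_j/n)^{-1}\approx Q_j,\qquad \operatorname{Tr}UW\approx\operatorname{Tr}U\overline W$$
*for every deterministic $U$ of nuclear norm at most $1$. The constants are polynomial in $1+\ell$.*

*Proof.* All the displayed inverses have norm at most $C\delta^{-N}$. The Woodbury identity gives
$$W=W_j-W_j\zeta_j\widehat Q_j\zeta_j^\top W_j/n,\qquad W\zeta_j\Omega_j^{-1}=W_j\zeta_j\widehat Q_j.\tag{9}$$
The matrix $W$ is regular. Together with (8) and (9), this gives
$$\zeta_j^\top W_j\zeta_j/n\approx\operatorname{Tr}\Xi_jW_j/n\approx\operatorname{Tr}\Xi_jW/n\approx\mathbb E\operatorname{Tr}\Xi_jW/n.$$
Thus $\widehat Q_j\approx Q_j$. By the resolvent identity, (9), and independence of $\zeta_j$ and $W_j$,
$$\overline W-\mathbb EW=\frac1n\sum_j\mathbb E\Big[W_j\zeta_j(\widehat Q_j-Q_j)\zeta_j^\top+(W_j-W)(\Xi_j\otimes Q_j)\Big]\overline W.$$
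Test this identity against two deterministic unit vectors. By (8) and (9), the two terms contribute $O_*(n^{-1/2})$ and $O_*(n^{-1})$. Regularity then gives $u^*Wv\approx u^*\overline Wv$ for unit $u,v$. Finish with a singular value decomposition of $U$ and Minkowski's inequality. ∎

### A.3 Stability of Fixed Points

Let $\mathcal H$ be the set of tuples of $2\times2$ matrices with positive definite real parts, viewed as block-diagonal matrices.

**Lemma A.2.** *Let $\mathcal S$ be a holomorphic map from $\mathcal H$ to its closure, and let $\operatorname{Re}\boldsymbol\Lambda\succeq t>0$. Suppose $\mathbf x,\mathbf y$ have real parts at least $t$ and norms at most $m_0$. Put $E_{\mathbf x}=\mathbf x-\boldsymbol\Lambda-\mathcal S(\mathbf x)$, and define $E_{\mathbf y}$ likewise. Then*
$$\|\mathbf x-\mathbf y\|\le8(m_0/t)^2(\|E_{\mathbf x}\|+\|E_{\mathbf y}\|).$$

*Proof.* Let $\Delta(\mathbf x,\mathbf y)=\|(\operatorname{Re}\mathbf x)^{-1/2}(\mathbf x-\mathbf y)(\operatorname{Re}\mathbf y)^{-1/2}\|$. We first recall why holomorphic self-maps of $\mathcal H$ do not increase $\Delta$.

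The function $\Delta$ is invariant under invertible congruences and skew-Hermitian translations. We may therefore assume that $\mathbf y$ and its image equal $I$. The Cayley transform $\mathbf w=(\mathbf x+I)^{-1}(\mathbf x-I)$ maps $\mathcal H$ onto the open unit ball. The identity
$$4\operatorname{Re}\mathbf x=(\mathbf x+I)(\mathbf x+I)^*-(\mathbf x-I)(\mathbf x-I)^*$$
gives $\Delta(\mathbf x,I)=2\|\mathbf w\|/\sqrt{1-\|\mathbf w\|^2}$. The claim follows from the Schwarz lemma for the unit ball of a normed space.

Put $\epsilon=\|E_{\mathbf x}\|+\|E_{\mathbf y}\|$. If $\epsilon>t/4$, the lemma is trivial. Otherwise consider the self-map $f=\mathcal S+\boldsymbol\Lambda-t/2$. Since $f(\mathbf x)=\mathbf x-E_{\mathbf x}-t/2$, we have $\operatorname{Re}f(\mathbf x)\preceq(1-\frac t{4m_0})\operatorname{Re}\mathbf x$, and likewise for $\mathbf y$. Therefore
$$\Big(1-\frac t{4m_0}\Big)\Delta(\mathbf x,\mathbf y)\ge\Big(1-\frac t{4m_0}\Big)\Delta(f(\mathbf x),f(\mathbf y))\ge\Delta(\mathbf x,\mathbf y)-\frac\epsilon t.$$
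Conclude with $\|\mathbf x-\mathbf y\|\le m_0\Delta(\mathbf x,\mathbf y)$. ∎

### A.4 Replicated Models

The *$l$-fold replica* of our model has sizes $ln_s$, $ld$ and $lm$, and centered Gaussian data. Its input consists of $l$ independent blocks with covariance $\Sigma_s$. The first block and the label have the covariance of the original $(x,y)$, and are independent of the other blocks.

The replica satisfies our assumptions with the same $C_0$. It has the same equations (1) and (2) and the same functions $\mathsf R,\mathsf T,\mathsf N,\mathsf M$. Letting $l\to\infty$ transfers properties of random quantities to their deterministic equivalents.

## B The Conditional Kernel

Given $X$, the columns of $Z$ are independent and centered. By Hermite orthogonality, their covariance is
$$\mathcal K_{ij}=\sum_{k\ge1}c_k(r_i)c_k(r_j)\,\omega_{ij}^k,$$
where $r_i=\|x_i\|/\sqrt d$ and $\omega_{ij}$ is the cosine between $x_i$ and $x_j$. We set the cosine to zero if either vector vanishes.

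The map $r\mapsto(c_k(r))_{k\ge1}$ is $C_0$-Lipschitz into $\ell^2$ and vanishes at $0$. Let $s(i)$ be the group of sample $i$. By (8), $r_i\approx\sqrt{a_{s(i)}}$, and $x_i^\top x_j/d\approx0$ for $i\ne j$. Also $r_i\ge c$ with overwhelming probability, so $\omega_{ij}\approx0$.

Separating the diagonal and the terms $k=1$, $k=2$ and $k\ge3$ gives
$$\mathcal K=\widehat\beta\,\frac{XX^\top}d\,\widehat\beta+\widehat\nu+E_2+E_3.\tag{10}$$
Here $\widehat\beta$ and $\widehat\nu$ are diagonal, with
$$\widehat\beta_i=c_1(r_i)/r_i\approx\beta_{s(i)},\qquad |\widehat\beta_i|\le C_0,\qquad \widehat\nu_i=\sum_{k\ge2}c_k(r_i)^2\approx\nu_{s(i)},$$
and $\widehat\beta_i=0$ if $r_i=0$. The matrices $E_2,E_3$ have zero diagonal, and their entries are $O_*(n^{-1})$ and $O_*(n^{-3/2})$ respectively.

Let $\beta,\nu$ be the diagonal matrices with entries $\beta_{s(i)},\nu_{s(i)}$. Put $\widetilde X=\beta X$ and $\mathcal K_0=\widetilde X\widetilde X^\top/d+\nu$. Then
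$$\mathcal K-\mathcal K_0=\widehat\beta\frac{XX^\top}d(\widehat\beta-\beta)+(\widehat\beta-\beta)\frac{XX^\top}d\beta+(\widehat\nu-\nu)+E_2+E_3.\tag{11}$$
In particular, $\|\mathcal K-\mathcal K_0\|_F=O_*(1)$.

**Lemma B.1.** *Under Assumptions 3.1 and 3.2, there is $\kappa_0>0$ such that, with overwhelming probability, all $\min(m,n)$ singular values of $Z$ are at least $\sqrt{\kappa_0n}$.*

*Proof.* The terms $k=1,2$ of $\mathcal K$ are positive semidefinite, and $\|E_3\|_F\approx0$. Hence, with overwhelming probability,
$$\mathcal K\succeq\operatorname{diag}\Big(\sum_{k\ge3}c_k(r_i)^2\Big)+E_3\succeq cI,\qquad \|X\|\le C\sqrt n.$$
Condition on such an $X$.

We use the following net bound. Let a random matrix $\Upsilon$ have norm at most $C\sqrt n$ with overwhelming probability. Suppose that, for each unit $u$, the vector $\Upsilon u$ is a $C$-vector with $\mathbb E\|\Upsilon u\|^2\ge c'n$. Then $\|\Upsilon u\|\ge\sqrt{c'n}/2$ except with exponentially small probability. A union bound over a net of constant mesh gives $\|\Upsilon u\|\ge\sqrt{c'n}/4$ for all unit $u$, provided $\Upsilon$ has at most $\epsilon_0n$ columns, where $\epsilon_0=\epsilon_0(C,c')\in(0,1/2)$.

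First suppose $m\le(1-t)n$ for a constant $t>0$. Split the columns of $Z$ into a bounded number of blocks, each of size at most $\epsilon_0n$. Fix a block $Z_I$ and condition on the other columns. Let $\Pi$ project onto the orthogonal complement of their span. Since $\operatorname{tr}\Pi\mathcal K\ge ctn$, the net bound applies to $\Pi Z_I$. Thus $\|Zu\|\ge\|\Pi Z_Iu_I\|\ge c_t\sqrt n\|u_I\|$ for every block, which proves the claim.

Now suppose $m\ge(1+1/C_0)n$. Take $\epsilon_0$ corresponding to $c'=c/C_0$. Write $Z=(Z_1,Z_2)$, where $Z_1$ has $n-\lfloor\epsilon_0n\rfloor$ columns. Decompose $u\in\mathbb R^n$ as $u_1+u_2$, with $u_1$ in the range of $Z_1$ and $u_2$ orthogonal to it.

The first case gives $\|Z_1^\top u\|\ge c\sqrt n\|u_1\|$. Given $Z_1$, the net bound on the orthogonal complement gives $\|Z_2^\top u_2\|\ge c\sqrt n\|u_2\|$. Therefore
$$\|Z^\top u\|/\sqrt n\ge\max\big(c\|u_1\|,\ c\|u_2\|-C\|u_1\|\big)\ge c''\|u\|.\qquad∎$$

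## C Proof of Theorem 3.1

Let $G=(K+z)^{-1}$, and let $P_b$ project onto the samples of group $b$. Fix the test group $s$. Steps 1–5 also apply when one extra sample is added and the normalization $1/n$ is kept, because the group proportions change by $O(1/n)$.

### Step 1: A Block Resolvent

Set
$$\Lambda_0=\begin{pmatrix}\sqrt z&0\\0&\sqrt{z'}\end{pmatrix},\qquad \Lambda_b=\begin{pmatrix}\sqrt z&-\delta\mathbf 1_{b=s}\\0&\sqrt{z'}\end{pmatrix},\qquad \Lambda=\sum_{b=1}^qP_b\otimes\Lambda_b.$$
Their real parts are at least $\delta/2$. With $\iota=\delta\sqrt z\sqrt{z'}$,
$$\mathbf G:=(\Lambda+K\otimes\Lambda_0^{-1})^{-1}=\begin{pmatrix}\sqrt z\,G&\iota\,GP_sG'\\0&\sqrt{z'}\,G'\end{pmatrix}.\tag{12}$$

### Step 2: Averaging over the First Layer

Define
$$\widehat{\boldsymbol\tau}=(\Lambda_0+\mathbb E\operatorname{Tr}\mathcal K_0\mathbf G/n)^{-1},$$
$$\mathbf G_1=(\Lambda+\psi\mathcal K\otimes\widehat{\boldsymbol\tau})^{-1},\qquad \mathbf G_0=(\Lambda+\psi\mathcal K_0\otimes\widehat{\boldsymbol\tau})^{-1}.$$
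Condition on the data and apply Lemma A.1 to the columns of $Z$, with $A=\Lambda$ and $\Omega_j=\Lambda_0$. The resulting $Q_j$ equals $(\Lambda_0+\mathbb E_S\operatorname{Tr}\mathcal K\mathbf G/n)^{-1}$.

The Frobenius bound following (11) gives $\operatorname{Tr}\mathcal K\mathbf G/n\approx\operatorname{Tr}\mathcal K_0\mathbf G/n$, and the right side is regular. Hence $Q_j\approx\widehat{\boldsymbol\tau}$. It follows that
$$\operatorname{Tr}U\mathbf G\approx\operatorname{Tr}U\mathbf G_1\tag{13}$$
for every function $U$ of the data with nuclear norm $O_*(1)$.

### Step 3: Replacing the Kernel

We have $\|\mathbf G_1-\mathbf G_0\|_F=O_*(1)$. So $\mathbf G_0$ may replace $\mathbf G_1$ in (13) when $U=P_b/n$ or $U=\mathcal K_0/n$.

For $U=YY^\top/n$, the resolvent identity shows that it suffices to prove
$$(\mathcal K-\mathcal K_0)V\approx0,\qquad V=\mathbf G_0Y/\sqrt n.\tag{14}$$
Multiply the samples by arbitrary signs. This preserves their law and the matrix $E_2$. It multiplies block $i$ of both $V$ and $XX^\top\beta V/d$ by the $i$th sign. These blocks are therefore centered. They are also regular, so each is $O_*(n^{-1/2})$.

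Applying $\widehat\beta-\beta$ or $\widehat\nu-\nu$ to either vector gives blocks of size $O_*(n^{-1})$, and hence total norm $O_*(n^{-1/2})$. This handles the first three terms of (11).

For the fourth term, take independent random signs. Khintchine's inequality bounds each block of $E_2V$ in $L^p$ by $C_p$ times the $L^p$ norm of
$$\Big(\sum_j(E_2)_{ij}^2\|V_j\|^2\Big)^{1/2}=O_*(n^{-1}).$$
Finally, $\|E_3\|_F\approx0$. This proves (14).

### Step 4: Averaging over the Data

Put $\Omega_b=\Lambda_b+\psi\nu_b\widehat{\boldsymbol\tau}$, $\Omega=\sum_bP_b\otimes\Omega_b$ and $A=(\gamma\widehat{\boldsymbol\tau})^{-1}$. Since $\psi/d=\gamma/n$,
$$\mathbf G_0=(\Omega+\widetilde XA^{-1}\widetilde X^\top/n)^{-1}.$$
Apply Lemma A.1 to the rows of $\widetilde X$, so that $W=(A+\widetilde X^\top\Omega^{-1}\widetilde X/n)^{-1}$. Write $\widehat{\mathbf g}_b$ for the common value of $Q_j$ in group $b$. Then
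$$\overline W=(A+\mathbf L)^{-1},\qquad \mathbf L=\sum_bp_b\widetilde\Sigma_b\otimes\widehat{\mathbf g}_b.$$
The Woodbury identity and (9) give
$$(\mathbf G_0)_{jj}=\widehat Q_j\approx\widehat{\mathbf g}_{s(j)},\qquad \widetilde X^\top\mathbf G_0\widetilde X/n=A-AWA.$$
Combining these with Steps 2 and 3 yields $\operatorname{Tr}P_b\mathbf G/n_b\approx\widehat{\mathbf g}_b$ and
$$\begin{aligned}
\widehat{\mathbf g}_b^{-1}&\approx\Lambda_b+\psi\nu_b\widehat{\boldsymbol\tau}+\operatorname{Tr}\widetilde\Sigma_b\overline W/n,\\
\widehat{\boldsymbol\tau}^{-1}&\approx\Lambda_0+\sum_bp_b\nu_b\widehat{\mathbf g}_b+\operatorname{Tr}(A-A\overline WA)/d.
\end{aligned}\tag{15}$$

For the labels, apply Lemma A.1 to the rows of $(\widetilde X,Y)$, with $A\oplus I_2$ in place of $A$. The new resolvent differs from $W\oplus0$ by an $O_*(1)$ matrix of rank at most two. Thus the new $Q_j$ differ from the old ones by $O_*(1/n)$.

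By a Schur complement, the last diagonal block of the new resolvent is $(I+Y^\top\mathbf G_0Y/n)^{-1}$. Its deterministic equivalent is, up to $O_*(1/n)$, the matrix $(I+\mathbf m)^{-1}$, where
$$\mathbf m=\sum_bp_b\mathbb E_b[y^2]\,\widehat{\mathbf g}_b-\Big(\sum_bp_bv_b^\top\otimes\widehat{\mathbf g}_b\Big)\overline W\Big(\sum_bp_bv_b\otimes\widehat{\mathbf g}_b\Big).$$
Both $Y^\top\mathbf G_0Y/n$ and $\mathbf m$ are $O_*(1)$. Inverting and using Step 3 gives
$$Y^\top\mathbf GY/n\approx\mathbf m.\tag{16}$$

### Step 5: Solving the Fixed-Point Equations

Write (15) as $\widehat{\mathbf x}\approx\boldsymbol\Lambda+\mathcal S(\widehat{\mathbf x})$, where
$$\widehat{\mathbf x}=(\widehat{\boldsymbol\tau}^{-1},\widehat{\mathbf g}_1^{-1},\dots,\widehat{\mathbf g}_q^{-1}),\qquad \boldsymbol\Lambda=(\Lambda_0,\dots,\Lambda_q).$$
The map $\mathcal S$ is holomorphic on $\mathcal H$ and has nonnegative real part. Only the term $A-A\overline WA$ needs checking. For a vector $u$, put $u_1=\overline W\mathbf Lu$ and $u_2=\overline WAu$. Then $u=u_1+u_2$ and $(A-A\overline WA)u=Au_1=\mathbf Lu_2$. Hence
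$$u^*(A-A\overline WA)u=u_1^*Au_1+u_2^*\mathbf Lu_2$$
has nonnegative real part.

By construction, $\widehat{\mathbf x}$ is upper triangular, has real part at least $\delta/2$, and has norm at most $C\delta^{-N}$. The replicas give approximate solutions of the same equation, with the same bounds and with residuals tending to zero. By Lemma A.2, they converge to an upper triangular exact solution
$$\mathbf x=(\boldsymbol\tau^{-1},\mathbf g_1^{-1},\dots,\mathbf g_q^{-1}).$$
The same lemma shows that $\mathbf x$ is unique in $\mathcal H$ and that $\widehat{\mathbf x}\approx\mathbf x$. From now on, evaluate $A,\mathbf L,\overline W,\mathbf m$ at $\mathbf x$.

Write $(\mathbf g_b)_{11}=\sqrt z\,g_b$ and $\boldsymbol\tau_{11}=\tau/\sqrt z$, and use primes for the $(2,2)$ entries. Then $\overline W_{11}=\gamma\tau J/\sqrt z$, and the diagonal entries of the exact equation are (1).

Put $\iota_s=\iota p_sg_sg_s'$, and define $u_b,\rho$ by
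$$(\mathbf g_b)_{12}=\iota g_sg_s'(\mathbf 1_{b=s}+p_su_b),\qquad (\boldsymbol\tau^{-1})_{12}=\iota_s\rho.$$
For triangular matrices, $(U^{-1})_{12}=-U_{11}^{-1}U_{12}U_{22}^{-1}$. This gives
$$\mathbf L_{12}=\iota_sD,\qquad \overline W_{12}=-\frac{\iota_s\gamma\tau\tau'}{\sqrt z\sqrt{z'}}J(\rho I+\gamma D)J',$$
$$(A-A\overline WA)_{12}=\iota_s\Big[JDJ'+\frac\rho\gamma(I-J)(I-J')\Big].$$
Substitution shows that the $(1,2)$ entries of the exact equation are (2). Similarly,
$$\mathbf m_{12}=\sum_bp_b(\mathbf g_b)_{12}\big(\mathbb E_by^2-v_b^\top\bar w-v_b^\top\bar w'+\bar w^\top\widetilde\Sigma_b\bar w'\big)+\iota_s\frac\rho\gamma\bar w^\top\bar w'=\iota_s\mathsf R_s.$$

To see that (1) and (2) have unique solutions, consider the block equation with every $\Lambda_b$ equal to $\Lambda_0$. Two solutions of (1) would give two diagonal solutions in $\mathcal H$. A nonzero solution of the homogeneous version of (2), scaled down and placed in the $(1,2)$ entries, would give a non-diagonal solution in $\mathcal H$. Both contradict Lemma A.2. For $z>0$, uniqueness and complex conjugation show that the solution of (1) is positive.

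Each diagonal block of $\mathbf G$ is regular, and its mean depends only on the group of its index. Thus Step 4 gives $\mathbf G_{jj}\approx\mathbf g_b$ for $j\in b$. Reading off (12) and (16),
$$\begin{gathered}
G_{jj}\approx g_b,\qquad (GP_sG')_{jj}\approx g_sg_s'(\mathbf 1_{b=s}+p_su_b),\\
Y^\top GP_sG'Y/n_s\approx g_sg_s'\mathsf R_s.
\end{gathered}\tag{17}$$

### Step 6: Passing to Test Points

Let $\Gamma_s=\mathbb E_s\Phi(x)\Phi(x)^\top$. For $j$ in group $b$, define
$$\widehat R_s=\mathbb E_s[(y-\Phi^\top\widehat\eta_z)(y-\Phi^\top\widehat\eta_{z'})],\qquad \widehat T_s=\frac{zz'}{n_s}Y^\top GP_sG'Y,$$
$$\widehat N_{sj}=\frac{p_b}n\Phi_j^\top(H+z)^{-1}\Gamma_s(H+z')^{-1}\Phi_j,\qquad \widehat M_{sj}=\frac{p_b}{p_s}zz'(GP_sG')_{jj}.$$
We claim that
$$\widehat R_s\approx\mathsf R_s,\qquad \widehat T_s\approx\mathsf T_s,\qquad \widehat N_{sj}\approx\mathsf N_{sb},\qquad \widehat M_{sj}\approx\mathsf M_{sb}.\tag{18}$$
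The second and fourth statements follow from (17).

For the other two, consider the operator $\eta\mapsto\Phi(\cdot)^\top\eta$ into $L^2$ of group $s$. Its squared norm is
$$\|\Gamma_s\|\le\mathbb E[\|Z\|^2\mid S]/n_s=O_*(1).$$
It is $C$-Lipschitz in $S$ for the Frobenius norm, since $\|\Sigma_s\|\le C$. So this operator is regular, and therefore so are $\widehat R_s$ and $\widehat N_{sj}$. It remains to compute their means.

Add a fresh sample from group $s$, with index $0$. For the rest of this step, $G$, $P_b$ and $Y$ include this sample, while $H$ and $\widehat\eta$ do not. Block inversion gives
$$\frac{G_{0j}}{G_{00}}=-\frac1n\Phi_0^\top(H+z)^{-1}\Phi_j\quad(j\ne0),\qquad \frac{(GY)_0}{G_{00}}=y_0-\Phi_0^\top\widehat\eta_z.$$
We have $1/G_{00}=O_*(1)$, because $\operatorname{Re}(\sqrt z\,G)\succeq\delta\|\sqrt z+K/\sqrt z\|^{-2}$. Also $1/g_s=O_*(1)$ by Step 5.

The residual $y_0-\Phi_0^\top\widehat\eta_z$ is $O_*(1)$. Indeed, given the training data and $S$, both its $L^2$ norm and its Lipschitz constant are $O_*(1)$. By (17) and exchangeability,
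$$g_sg_s'\,\mathbb E\widehat R_s\approx\mathbb E[(GY)_0(G'Y)_0]=\frac{\mathbb E\,Y^\top GP_sG'Y}{n_s+1}\approx g_sg_s'\mathsf R_s.$$
Using also the symmetry of $G$ and $G'$,
$$\mathbb E\widehat N_{sj}+\mathbf 1_{b=s}=\mathbb E\frac{(GP_bG')_{00}}{G_{00}G'_{00}}\approx\frac{\mathbb E\operatorname{tr}P_bGP_sG'}{(n_s+1)g_sg_s'}\approx\mathbf 1_{b=s}+p_bu_b.$$
This proves (18). Since $Y-Z\widehat\eta_\lambda=\lambda GY$ for the original sample, taking $z=z'=\lambda$ proves part (b).

### Step 7: Analytic Continuation

Take $\kappa_0=0$ in general. Under Assumption 3.2, we may instead take $\kappa_0$ from Lemma B.1. Put $\mathcal I=[-\kappa,-\kappa_0]$, and let $\mathcal G$ be the event that all nonzero eigenvalues of $K$ lie in $[\kappa_0,\kappa]$. It has overwhelming probability.

Let $(\widehat F,F)$ be any pair in (18). On $\mathcal G$, the function $\widehat F$ is holomorphic on $(\mathbb C\setminus\mathcal I)^2$, with all moments bounded on compact sets. This holds because $(H+z)^{-1}Z^\top$ involves only nonzero eigenvalues and $zG=I-Z(H+z)^{-1}Z^\top/n$.

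Along the replicas, $\mathbb E[\widehat F\mathbf 1_{\mathcal G}]$ is therefore a locally bounded sequence of holomorphic functions. By (18), it converges to $F$ whenever $z,z'\notin(-\infty,0]$. Montel's theorem and the identity theorem show that it converges locally uniformly on $(\mathbb C\setminus\mathcal I)^2$. This extends $F$ holomorphically, with bounds on compact sets, and completes part (a).

We now extend the error bound across the real axis. Let $E$ be holomorphic near a closed disc with real center $x_0$ and radius $t$. On its boundary, $|(w-x_0)^2-t^2|=2t|\operatorname{Im}w|$. Cauchy's formula for $E(w)((w-x_0)^2-t^2)^N$, with $N$ an integer, gives
$$|E(z)|\le C_{t,N}\oint|E(w)|\,|\operatorname{Im}w|^N\,|dw|\qquad(|z-x_0|\le t/2).$$
The same bound, with a constant depending on the disc, is immediate for discs that avoid the real axis.

Cover a compact subset of $\mathbb C\setminus\mathcal I$ by finitely many such smaller discs. Apply the bound in each variable to $(\widehat F-F)\mathbf 1_{\mathcal G}$. Since $\operatorname{Re}\sqrt w\ge|\operatorname{Im}w|/(2\sqrt{|w|})$, the weights cancel the factor $\delta^{-N}$ in (18). Minkowski's inequality yields
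$$\|(\widehat F-F)(z,z')\,\mathbf 1_{\mathcal G}\|_{L^p}\le C_pn^{-1/2},\tag{19}$$
uniformly on compact subsets of $(\mathbb C\setminus\mathcal I)^2$. When $\kappa_0>0$, this includes $z=z'\in[0,C_0]$, which proves part (c). ∎

## D Proof of Theorem 3.2

### D.1 Contours

Use a rectangle with left side $\operatorname{Re}z=-\kappa-1$ and horizontal sides $\operatorname{Im}z=\pm1$.

- For $\lambda\ge1/C_0$, and for part (c), its right side is $\operatorname{Re}z=1/(2C_0)$.
- For smaller admissible $\lambda$, its right side is $\operatorname{Re}z=-\kappa_0/2$. Deforming to this rectangle leaves $\langle F\rangle_{\alpha^k}$ unchanged. In $\langle F/(zz')\rangle_{\pi_k}$ it adds a unit point mass at $0$ in each variable, because $\pi_k(0)=1$.

Let $\chi$ be the maximum of $|\alpha(-z)|^2$ on the rectangle. In parts (a) and (b), $\operatorname{Re}(\lambda-z)\ge c$ there. For small $h_0$ this gives
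$$\chi\le1-ch,\qquad |\pi_k(-z)|\le C,\qquad \|M(k)\|+\|N(k)\|\le C\chi^k.$$
Hence $\bar M$ and $\bar N$ are bounded. In part (c), $\chi\le1+Ch$, so $\chi^k$, $\pi_k(-z)$, $M(k)$ and $N(k)$ are bounded for $k\le C_0/h$.

Put $\epsilon_n=n^{-1/2+\varepsilon/2}$. By (19), Markov's inequality and a union bound, the following event has overwhelming probability: $\mathcal G$ holds, $\|\Gamma_s\|\le\sqrt n$ for all $s$, and every error in (18) has double integral at most $\epsilon_n$ in absolute value. The integral is against arc length, plus the point mass where present. This event does not depend on $\lambda$, $h$, $B$ or $k$. We work on it from now on.

### D.2 Second Moments of the Iterates

Write
$$\eta_k=\bar\eta_k+\sum_{l<k}\alpha(H)^{k-1-l}\xi_l,\qquad \bar\eta_k=h\sum_{l<k}\alpha(H)^lZ^\top Y/n,$$
where the $\xi_l$ are martingale differences. Their conditional covariance is $(\theta h/n)\mathcal V(\eta_l)$. Here $\mathcal V(\eta)$ is the covariance of $\nabla_j=\Phi_j(\Phi_j^\top\eta-y_j)$ for a uniform index $j$. Therefore
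$$\mathbb E_{\mathcal B}R_s(\eta_k)=R_s(\bar\eta_k)+\frac{\theta h}n\sum_{l<k}\mathbb E_{\mathcal B}\operatorname{tr}\big[\Gamma_s\alpha(H)^{k-1-l}\mathcal V(\eta_l)\alpha(H)^{k-1-l}\big].\tag{20}$$
The same identity holds for $T_s$, with $\widehat\Gamma_s=Z^\top P_sZ/n_s$ in place of $\Gamma_s$.

Cauchy's formula gives
$$R_s(\bar\eta_k)=\langle\widehat R_s/(zz')\rangle_{\pi_k},\qquad T_s(\bar\eta_k)=\langle\widehat T_s/(zz')\rangle_{\pi_k}.$$
These are within $C\epsilon_n$ of the first terms in (4). For $j\in b$, it also gives
$$\begin{aligned}
\frac{p_b}n\Phi_j^\top\alpha(H)^k\Gamma_s\alpha(H)^k\Phi_j&=\langle\widehat N_{sj}\rangle_{\alpha^k}=N_{sb}(k)+O(\epsilon_n\chi^k),\\
\frac{p_b}n\Phi_j^\top\alpha(H)^k\widehat\Gamma_s\alpha(H)^k\Phi_j&=\langle\widehat M_{sj}\rangle_{\alpha^k}=M_{sb}(k)+O(\epsilon_n\chi^k).
\end{aligned}$$
The left sides are nonnegative. Passing to the limit along replicas shows that $M(k)$ and $N(k)$ have nonnegative entries.

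Let $\bar\nabla_b$ be the mean of $\nabla_j$ over group $b$. The law of total covariance gives
$$\sum_b\Big(\frac1n\sum_{j\in b}\nabla_j\nabla_j^\top-p_b\bar\nabla_b\bar\nabla_b^\top\Big)\preceq\mathcal V(\eta)\preceq\frac1n\sum_j\nabla_j\nabla_j^\top.$$
Each bracket is positive semidefinite, and $p_b\|\bar\nabla_b\|^2\le\kappa T_b(\eta)$. By the maximum principle, $\|\alpha(H)\|^2\le\chi$ on the range of $Z^\top$. Consequently,
$$\begin{aligned}
\sum_b\big(M_{sb}(k)-C\epsilon_n\chi^k\big)_+T_b(\eta)&\le\frac1n\operatorname{tr}\big[\widehat\Gamma_s\alpha(H)^k\mathcal V(\eta)\alpha(H)^k\big]\\
&\le\sum_b\big(M_{sb}(k)+C\epsilon_n\chi^k\big)T_b(\eta).
\end{aligned}\tag{21}$$
The same inequalities hold with $\Gamma_s$ and $N$.

### D.3 Stable Case

Let $t(k)=(\mathbb E_{\mathcal B}T_s(\eta_k))_s$. By (20) and (21), $t$ satisfies the first equation of (4) with an error at step $k$ of at most $C\epsilon_n(1+\max_{l<k}\|t(l)\|)$.

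In part (a), the solution operator of that equation is bounded in the supremum norm. Indeed, its kernel is nonnegative and has total mass $\sum_j(\theta\bar M)^j=(I-\theta\bar M)^{-1}$. This matrix is bounded by Cramer's rule, since $|\det(I-\theta\bar M)|\ge C_0^{-q}$. In part (c), the discrete Gronwall inequality gives the same conclusion for $k\le C_0/h$.

In both cases $\mathsf t$ is bounded, and
$$\max_{l\le k}\|t(l)-\mathsf t(l)\|\le C\epsilon_n\Big(1+\max_{l\le k}\|t(l)-\mathsf t(l)\|\Big).$$
For large $n$, absorb the last term and substitute into (20). This proves (5).

For admissible $\lambda$, the functions $\pi_k(-z)$ converge uniformly on the rectangle, and $\bar\eta_k\to\widehat\eta_\lambda$. So the first terms in (4) converge. Theorem 3.1, applied along replicas, identifies their limits as $\mathsf T(\lambda,\lambda)$ and $\mathsf R(\lambda,\lambda)$. Dominated convergence with the summable kernels gives (6).

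### D.4 Unstable Case

Let $M^-(k)$ be the nonnegative matrix in the lower bound of (21). Then $h\sum_kM^-(k)=\bar M+O(\epsilon_n)$. The spectral radius is uniformly continuous on bounded sets of $q\times q$ matrices. Hence, for large $n$, there is $x\in(0,1)$ such that
$$M_x=\theta h\sum_kx^{k+1}M^-(k)$$
has spectral radius greater than $1$.

Suppose $t(k)$ were bounded. Then $t_x=\sum_kx^kt(k)$ would be finite, and (20) and (21) would give $t_x\ge t(0)+M_xt_x$ entrywise. Every entry of $t(0)$ is positive. Pairing with a nonnegative left Perron vector of $M_x$ gives a contradiction. This proves (b). ∎

## E Corollaries and Complements

**Proof of Corollary 3.1.** Here $\beta_b=1$, $\nu_b=0$ and $\mathcal K=\mathcal K_0$. The lower bound on $a_b$ served only to compare these kernels, so it is not needed. The displayed formula is (3).

For the comparison, set
$$\widetilde K=\gamma\tau\sum_bp_be_b\Sigma_b+\lambda I,\qquad A_b=\gamma\tau p_be_b\widetilde K^{-1}\Sigma_b.$$
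Then $J=\lambda\widetilde K^{-1}$ and $\bar w=\sum_bA_bw_b$. In the commuting case, (1) and (2) become Definition 3.1 of Subramonian et al. (2025), whose $\rho$ is our $\tau^2\rho$. Their auxiliary functions become
$$h_j^{(1)}(U)=\overline{\operatorname{tr}}\,UA_j,\qquad \phi\,h_j^{(2)}(I,\Sigma_s)=p_ju_j,$$
$$h_j^{(3)}(U,\Sigma_s)=\overline{\operatorname{tr}}\,U\big[A_j^2(D+\rho I/\gamma)+p_ju_j\Sigma_j(I-2A_j)\big],$$
$$h_j^{(4)}(U,\Sigma_s)=\overline{\operatorname{tr}}\,U\big[A_1A_2(D+\rho I/\gamma)-p_1u_1\Sigma_1A_2-p_2u_2\Sigma_2A_1\big].$$
Expand our formula using $\mathbb Ew_1w_1^\top=\mathbb Ew_1w_2^\top=\Theta/d$ and $\mathbb Ew_2w_2^\top=(\Theta+\Delta)/d$. The result is their $B_s+V_s$.

This averaging is valid when $\|\Theta\|$ and $\|\Delta\|$ are bounded. The weights are then bounded with overwhelming probability, and both sides are quadratic in the weights with $O_*(1)$ coefficients. ∎

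**Proof of Corollary 4.1.** The matrices $L$, $J$ and $D$ are scalar. By (1), $g_b$ and $\tau$ stay bounded above and below. Thus $J=O(1/\gamma)$ and $g_b\to1/\lambda$. System (2) gives
$$\|u\|\le C\psi(1+|\rho|+\|u\|),\qquad |\rho|\le C(1+\|u\|)+|\rho|/\gamma.$$
Hence $u\to0$ and $\rho/\gamma\to0$. It follows that
$$\bar w\to c_*w,\qquad \mathsf R_s\to a_s(1-\beta_sc_*)^2,\qquad c_*=\frac{a_1\beta_1+a_2\beta_2}{a_1\beta_1^2+a_2\beta_2^2}.$$
Subtracting the two risks gives the stated limit. For a separate model, $c_*=1/\beta_s$, so its risk tends to zero.

For $\tanh$ and $\xi\sim\mathcal N(0,1)$, the slope $\beta=\mathbb E\operatorname{sech}^2(\sqrt a\,\xi)$ strictly decreases in $a$, while $\sqrt a\,\beta=\mathbb E[\xi\tanh(\sqrt a\,\xi)]$ strictly increases. So the limit of $ODD$ is positive. For the identity and for ReLU, $\beta$ does not depend on $a$. ∎

**Optimality of the rate.** Take $q=1$, $\sigma(t)=t$, $x\sim\mathcal N(0,I)$ and an independent $y\sim\mathcal N(0,1)$. Then $R_1(\widehat\eta_\lambda)=1+Y^\top UY$, where
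$$U=n^{-2}Z(H+\lambda)^{-1}S^\top S(H+\lambda)^{-1}Z^\top.$$
Given $X$ and $S$, its variance is $2\|U\|_F^2\ge2(\operatorname{tr}U)^2/n$. On $\mathcal G$,
$$\operatorname{tr}U\ge(\kappa+\lambda)^{-2}\operatorname{tr}(S^\top SH)/n.$$
The scalar $\operatorname{tr}(S^\top SH)/n$ is regular and has mean at least $\psi$. So, for large $n$, every deterministic approximation has $L^2$ error at least $cn^{-1/2}$.

**Proposition E.1** (Uncentered features). *Let Assumption 3.1 hold and let $\lambda\in[1/C_0,C_0]$. Suppose $|\sigma(0)|\le C_0$, and $|c_0(\sqrt{a_b})|\ge1/C_0$ for some $b$. Then ridge regression on $\sigma(S^\top x)$ has test error $\mathsf R_s(\lambda,\lambda)+O_{\mathbb P}(n^{-1/2})$ on group $s$.*

*Proof.* Let $\mu=(\mu(x_i))_i$, so that the uncentered design is $Z+\mu\mathbf 1^\top$. With overwhelming probability, $\|\mu\|\asymp\sqrt n$. We need two estimates at $z=z'=\lambda$.

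First, $\mu^\top GY/n\approx0$. Indeed, (13) and (14) reduce this to $\mu^\top V/\sqrt n\approx0$. That follows from Khintchine's inequality, since $\mu$ is invariant under sign changes.

Second, $\mathbf 1^\top\widehat\eta_\lambda/\sqrt m\approx0$. Let $\zeta$ be the first column of $Z$, and let $G_-$ be the resolvent without it. Then
$$(\widehat\eta_\lambda)_1=\frac{\zeta^\top G_-Y/n}{1+\zeta^\top G_-\zeta/n}.$$
Given the data and the other columns, the numerator is centered. It is $O_*(n^{-1/2})$, and the denominator is at least $1$ and is $\approx$ its conditional mean. So this coordinate has mean $O(1/n)$. Exchangeability and regularity give the estimate.

Let $\eta^\circ$ be the projection of $\widehat\eta_\lambda$ onto $\mathbf 1^\perp$, so that $\eta^\circ\approx\widehat\eta_\lambda$. Half the gradient of the uncentered objective at $\eta^\circ$ is
$$(H+\lambda)(\eta^\circ-\widehat\eta_\lambda)+\mathbf 1\,\mu^\top(Z\eta^\circ-Y)/n.$$
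By the two estimates, both the first term and the coefficient of $\mathbf 1$ are $\approx0$. If $\eta^\circ+\Delta$ is the uncentered minimizer, then
$$\|(Z+\mu\mathbf 1^\top)\Delta\|^2/n+\lambda\|\Delta\|^2\le O_{\mathbb P}(n^{-1/2})\big(\|\Delta\|+|\mathbf 1^\top\Delta|\big).$$
With overwhelming probability $\|\mu\|\ge c\sqrt n$ and $\|Z\|\le C\sqrt n$, so the left side is at least $c(\|\Delta\|+|\mathbf 1^\top\Delta|)^2$. Hence $\|\Delta\|+|\mathbf 1^\top\Delta|=O_{\mathbb P}(n^{-1/2})$.

The centered and uncentered predictors therefore differ by $O_{\mathbb P}(n^{-1/2})$ in $L^2$ of each group. Theorem 3.1(b) completes the proof. ∎
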